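# Steepest Guidance Revisited: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized steepest guidance steers a flow or diffusion model toward the maximizer of a KL-regularized reward functional. Takakura et al. (2026) proved that it converges globally for concave rewards, under a uniform log-Sobolev inequality and two sup-norm regularity bounds. We give a shorter proof based on two uses of convexity. Linearizing the reward reduces every time derivative to the linear case, and the initialization error follows from the same calculation. Linearizing the Fisher information in the square root of the density reduces the main estimate to the Cauchy–Schwarz inequality. We recover the full theorem, with the same rate and weight function, and need only one $L^2$ bound in place of the two sup-norm bounds.

## 1 Introduction

A pretrained flow or diffusion model can be steered at sampling time by adding a drift to its generative process. The goal is often a non-linear functional of the output law, such as its diversity or its lower-tail reward. Takakura et al. (2026) introduced *regularized steepest guidance* for such goals. Their main theorem (Section 4.1 of their paper) bounds the terminal optimality gap for a concave reward by

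$$
O\left(\varepsilon+\frac{\eta}{\lambda^2}\int_\varepsilon^1\frac{C_t^2}{\alpha_t^2}\,w_\lambda(t)\,dt\right). \tag{1}
$$

Here $\varepsilon$ is the starting time, $\lambda$ the guidance strength, and $1/\eta$ the weight of the KL penalty. The constants $\alpha_t$ and $C_t$ come from log-Sobolev and regularity assumptions, and $w_\lambda$ is a weight of mass at most one.

Their proof, the only one we know of, follows the optimality gap of a time-dependent objective. It has three parts, each with its own tools. First, the gap is differentiated using a backward equation on the space of measures and an envelope theorem. Second, the resulting difference of Fisher informations is estimated in total variation. Third, the initial gap is bounded by a separate argument through mutual information and Bennett's inequality.

We keep their gap and reach their formula for its derivative, but derive and estimate it with fewer tools. This paper makes three contributions:

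- We write the optimal value as a minimum of explicit log-partition functions. One application of Itô's formula then gives its derivative, its regularity in time, and the initial gap.
- We compare Fisher informations through square roots of densities. This takes one line of convexity and Cauchy–Schwarz.
- We obtain (1) under a weaker regularity condition. It covers Gaussian data with the reward $\sin y$, for which no finite $C_t$ exists.

### 1.1 Related Work

**Inference-time Alignment.** Zhu et al. (2026) estimate Doob's $h$-transform to guide a model without training. Howard and Nüsken (2026) study distributional rewards in a mean-field framework. The algorithm, the intermediate objective and the Lyapunov function used below are all due to Takakura et al. (2026).

**Mean-field Langevin Dynamics.** Linearizing a convex functional to bound its optimality gap between two relative entropies is the "entropy sandwich" of Nitanda et al. (2022) and Chizat (2022). The former also give a primal–dual interpretation. Lemma 1 is their argument, which we reprove. Differentiating an optimal value at a point of contact is the elementary envelope argument of Milgrom and Segal (2002). Chizat (2022) also differentiates an optimal value in his analysis of annealing.

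**Moving Targets.** Zhang (2021) tracks a moving Gibbs measure by combining the log-Sobolev and Pinsker inequalities. Nitanda et al. (2026) prove KL tracking bounds for guided generation. An $L^2$ measure of the target's speed appears in the adiabatic estimates of Halmos and Hanin (2026).

Our remaining ingredients are classical: Fisher information as the Dirichlet energy of a square root (Bakry et al., 2014), the Hellinger–KL comparison (Tsybakov, 2009), and the posterior covariance identity familiar from stochastic localization (Eldan, 2013).

## 2 Preliminaries

This section recalls the setting of Takakura et al. (2026). Write $\mathcal P$ for the probability densities on $\mathbb R^d$ with finite entropy and second moment. The data law is $\pi_1\in\mathcal P$, and $S_2:=\mathbb E\|Y_1-\mathbb EY_1\|^2$ for $Y_1\sim\pi_1$. The relative Fisher information is $I(\mu\mid\nu):=\mathbb E_\mu\|\nabla\log(\mu/\nu)\|^2$.

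### 2.1 Flow and Diffusion-based Models

We treat the diffusion model and the flow model with the memoryless schedule (Domingo-Enrich et al., 2024) together. Set

$$
(m_t,n_t,\sigma_t^2):=\begin{cases}(t,\ 1-t,\ 2(1-t)/t)&\text{(flow)},\\ (\sqrt t,\ \sqrt{1-t},\ 1/t)&\text{(diffusion)},\end{cases}
\qquad \gamma_t:=\frac{m_t^2}{n_t^2}.
$$

Let $\pi_t$ be the law of $m_tY_1+n_tZ$, where $Z\sim\mathcal N(0,I)$ is independent of $Y_1$. The base process is

$$
dY_t=b_t(Y_t)\,dt+\sigma_t\,dW_t,\qquad b_t(y)=\frac{\dot m_t}{m_t}y+\sigma_t^2\nabla\log\pi_t(y),\qquad Y_t\sim\pi_t .
$$

For the flow model this is the usual drift $v_t+\frac12\sigma_t^2\nabla\log\pi_t$, since Tweedie's formula gives $v_t(y)=(y+(1-t)\nabla\log\pi_t(y))/t$.

The base process is the time reversal (Anderson, 1982) of a linear noising process. In that process, $Y_t/m_t$ equals $Y_1$ plus an independent Brownian motion at time $\int_t^1\sigma_r^2m_r^{-2}\,dr=1/\gamma_t$. Hence

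$$
(Y_t,Y_1)\overset{d}{=}(m_tY_1+n_tZ,\,Y_1),\qquad \dot\gamma_t=\sigma_t^2m_t^2/n_t^4. \tag{2}
$$

We write $\mathcal L_t$ for the generator of the base process and $K_t$ for its transition kernel from time $t$ to time $1$.

### 2.2 Regularized Steepest Guidance

The reward $R:\mathcal P\to\mathbb R$ has a functional derivative, defined by

$$
\frac{d}{d\theta}R[(1-\theta)\rho+\theta\rho']\Big|_{\theta=0+}=\int\frac{\delta R}{\delta\mu}[\rho]\,d(\rho'-\rho).
$$

This derivative and its spatial gradient are bounded by $C_V$. For $\eta>0$, the terminal and intermediate objectives are

$$
J_\eta(\mu):=R[\mu]-\tfrac1\eta\mathrm{KL}(\mu\mid\pi_1),\qquad
\mathcal V(t,\mu):=R[K_t\mu]-\tfrac1\eta\mathrm{KL}(\mu\mid\pi_t).
$$

Fix $\varepsilon\in(0,1)$, and for $t\in[\varepsilon,1]$ let $\pi_t^*$ maximize $\mathcal V(t,\cdot)$ over $\mathcal P$. Note that $\mathcal V(1,\cdot)=J_\eta$. For $\rho,\mu\in\mathcal P$, put

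$$
\psi^\rho:=\eta\frac{\delta R}{\delta\mu}[\rho],\qquad
f_t^\rho(y):=\mathbb E[\psi^\rho(Y_1)\mid Y_t=y],\qquad
\nu_{t,\rho}\propto e^{f_t^\rho}\pi_t,\qquad
\nu_t^\mu:=\nu_{t,K_t\mu}.
$$

Let $\lambda>0$ and $\kappa:=\lambda/\eta$. Regularized steepest guidance is the process

$$
dY_t^g=\big(b_t+\kappa\sigma_t^2\nabla\log\nu_t^g\big)(Y_t^g)\,dt+\sqrt{1+2\kappa}\,\sigma_t\,dW_t,\qquad Y_\varepsilon^g\sim\pi_\varepsilon,
$$

where $\pi_t^g$ is the law of $Y_t^g$ and $\nu_t^g:=\nu_t^{\pi_t^g}$. Its Fokker–Planck equation is

$$
\partial_t\pi_t^g=\mathcal L_t^*\pi_t^g-\operatorname{div}(\pi_t^gg_t),\qquad g_t:=\kappa\sigma_t^2\nabla\log(\nu_t^g/\pi_t^g). \tag{3}
$$

As in the original proof, we work with a given classical solution of (3). That is, the densities $\pi_t^g\in\mathcal P$ are positive and smooth for $t<1$, the map $t\mapsto\mathcal V(t,\pi_t^g)$ is absolutely continuous, and one may differentiate under the integral and integrate by parts along the Fokker–Planck equations. We assume no regularity of $t\mapsto\pi_t^*$.

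## 3 Global Convergence for Concave Reward Functionals

We use the same regularity quantities as Takakura et al. (2026):

$$
s_t:=\nabla\log(\pi_t^*/\pi_t),\qquad \Phi_t:=\|s_t\|^2,\qquad \Psi_t:=\operatorname{div}s_t+s_t\cdot\nabla\log\pi_t^*.
$$

**Assumption 1.** For each $t\in[\varepsilon,1]$ there are constants $\alpha_t>0$ and $D_t<\infty$, measurable in $t$, with the following properties.

- *(Uniform LSI)* For every $\mu\in\mathcal P$, the law $\nu_t^\mu$ satisfies the log-Sobolev inequality $I(\cdot\mid\nu_t^\mu)\ge2\alpha_t\mathrm{KL}(\cdot\mid\nu_t^\mu)$.
- *($L^2$ regularity)* $\|2\Psi_t-\Phi_t\|_{L^2(\pi_t^*)}\le D_t$.

**Theorem 1.** *Let $R$ be concave and let Assumption 1 hold. Put $a_t:=\lambda\sigma_t^2\alpha_t/\eta$, $\Lambda_t:=\exp(-\int_t^1a_r\,dr)$ and $w_\lambda(t):=a_t\Lambda_t$. Then $\int_\varepsilon^1w_\lambda(t)\,dt\le1$, and*

$$
J_\eta(\pi_1^*)-J_\eta(\pi_1^g)\le
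\Lambda_\varepsilon\min\Big\{2C_V,\ \tfrac12\eta C_V^2e^{2\eta C_V}S_2\,\gamma_\varepsilon\Big\}
+\frac{\eta}{4\lambda^2}\int_\varepsilon^1\frac{D_t^2}{\alpha_t^2}\,w_\lambda(t)\,dt .
$$

The proof occupies Appendices A and B. The original theorem is a special case.

**Corollary 1 (Takakura et al., 2026).** *Let $R$ be concave, let the uniform LSI hold, and suppose that $\sup_y\Phi_t(y)\le C_t$ and $\sup_y|\Psi_t(y)|\le C_t$. Then $J_\eta(\pi_1^*)-J_\eta(\pi_1^g)$ satisfies the bound (1).*

*Proof.* Take $D_t=3C_t$. The first term in Theorem 1 is $O(\varepsilon)$ because $\Lambda_\varepsilon\le1$ and $\gamma_\varepsilon\le2\varepsilon$ for $\varepsilon\le1/2$. ∎

As in the original proof, the constant in the first term depends only on $\eta$, $C_V$ and $S_2$, and that term is $O(\varepsilon^2)$ for flows. The absolute constant hidden in the second term of (1) is $9/4$ here and $25/32$ there.

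### 3.1 Linearization of the Reward Functional

We now describe the inequality on which the proof rests. Write $F_t:=\eta\mathcal V(t,\cdot)$ and $F^*(t):=F_t(\pi_t^*)$. For $\rho\in\mathcal P$ and $t\in[0,1]$, define

$$
c^\rho:=\eta R[\rho]-\mathbb E_\rho\psi^\rho,\qquad U^\rho(t):=c^\rho+\log\mathbb E_{\pi_t}e^{f_t^\rho},
$$

where $f_0^\rho:=\mathbb E_{\pi_1}\psi^\rho$, in agreement with (2). A concave $R$ lies below its tangent at $\rho$, and $\mathbb E_{K_t\mu}\psi^\rho=\mathbb E_\mu f_t^\rho$. Therefore

$$
F_t(\mu)\ \le\ F_t^\rho(\mu):=c^\rho+\mathbb E_\mu f_t^\rho-\mathrm{KL}(\mu\mid\pi_t)\ =\ U^\rho(t)-\mathrm{KL}(\mu\mid\nu_{t,\rho}), \tag{4}
$$

with equality when $\rho=K_t\mu$.

We combine (4) with the *contact rule*: if one function lies below another, and they agree at an interior point where both are differentiable, then their derivatives agree there. As a result, $\rho$ stays fixed in every derivative we compute. Table 1 shows what this replaces.

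**Table 1.** Tools used by the two proofs.

| Step | Takakura et al. (2026) | This paper |
|---|---|---|
| Time derivatives | Backward equation and chain rule on the space of measures; envelope theorem | Contact rule applied to (4) |
| Initial gap | Pinsker, a mutual information bound, and Bennett's inequality | The derivative bound for $U^\rho$, integrated over $[0,\varepsilon]$ |
| Fisher comparison | Expansion around $\pi_t^*$, two total variation estimates, and Pinsker | Convexity, Cauchy–Schwarz, and $\log x\le x-1$ |
| Integration in time | Regularized square root, Grönwall, a limit, and Jensen | An integrating factor |

### 3.2 Toy Example

The $L^2$ condition is strictly weaker than the sup-norm conditions. Take the diffusion model with $d=1$, $\pi_1=\mathcal N(0,1)$ and $R[\mu]=\mathbb E_\mu\sin Y$. Then $\pi_t=\mathcal N(0,1)$ and $\pi_t^*\propto e^{f_t}\pi_t$, where $f_t(y)=\eta e^{-(1-t)/2}\sin(\sqrt t\,y)$.

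The function $\Psi_t=f_t''+(f_t')^2-yf_t'$ is unbounded for every $t>0$, so Corollary 1 does not apply. However, $|f_t|,|f_t'|,|f_t''|\le\eta$, so we may take $D_t=2\eta+\eta^2+2\eta e^\eta$.

The standard Gaussian has LSI constant $1$, and a tilt by $e^f$ costs at most a factor $e^{\sup f-\inf f}$ (Holley and Stroock, 1987). We may thus take $\alpha_t=e^{-2\eta}$. For fixed $\eta$, Theorem 1 gives a gap of $O(\varepsilon+\lambda^{-2})$.

## 4 Conclusion

We derived the global convergence of regularized steepest guidance from two tangent inequalities, one for the reward and one for the Dirichlet energy. The first removes the backward equation on the space of measures and the separate analysis of the initial gap. The second shortens the main estimate and weakens its hypothesis to an $L^2$ bound. Like the original theorem, the result concerns the ideal continuous-time dynamics.

## A Auxiliary Lemmas

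Throughout, $R$ is concave, $\ell:=\eta C_V$, and $B:=\frac12\ell^2e^{2\ell}S_2$. Thus $|\psi^\rho|$, $\|\nabla\psi^\rho\|$ and $|f_t^\rho|$ are at most $\ell$, and $\nu_{t,\rho}\le e^{2\ell}\pi_t$.

**Lemma 1 (Duality and Entropy Sandwich).** *For $t\in[\varepsilon,1]$ we have $F^*(t)=\min_\rho U^\rho(t)$. The minimum is attained at $\rho=K_t\pi_t^*$, for which $\nu_{t,\rho}=\pi_t^*$. Moreover, for every $\mu\in\mathcal P$,*

$$
\mathrm{KL}(\mu\mid\pi_t^*)\le F^*(t)-F_t(\mu)\le\mathrm{KL}(\mu\mid\nu_t^\mu).
$$

*Proof.* By (4), $F^*(t)\le U^\rho(t)$ for every $\rho$. The choice $\rho=K_t\mu$ gives the upper bound.

Now take $\rho=K_t\pi_t^*$, $\nu=\nu_{t,\rho}$ and $\mu_\theta=(1-\theta)\pi_t^*+\theta\nu$. By the definition of the functional derivative, (4) holds at $\mu_\theta$ with equality up to $o(\theta)$. Convexity of KL then gives

$$
F^*(t)\ge F_t(\mu_\theta)\ge U^\rho(t)-(1-\theta)\mathrm{KL}(\pi_t^*\mid\nu)+o(\theta)=F^*(t)+\theta\,\mathrm{KL}(\pi_t^*\mid\nu)+o(\theta).
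$$

Hence $\nu=\pi_t^*$ and $U^\rho(t)=F^*(t)$. For this $\rho$, (4) is the lower bound. ∎

**Lemma 2 (Growth of the Log-partition Function).** *For every $\rho\in\mathcal P$ and $t\in(0,1)$, we have $(\partial_t+\mathcal L_t)f_t^\rho=0$ and*

$$
0\le\frac{d}{dt}U^\rho(t)=\frac{\sigma_t^2}{2}I(\nu_{t,\rho}\mid\pi_t)\le B\dot\gamma_t .
$$

*Furthermore, $U^\rho$ is continuous at $0$, and $U^\rho(t)\to U^\rho(1)$ uniformly in $\rho$ as $t\uparrow1$.*

*Proof.* We drop the superscript $\rho$. By (2), $f_t(y)$ is the mean of $\psi$ under the law proportional to $\exp(-\|y-m_tz\|^2/(2n_t^2))\,\pi_1(dz)$. So $f$ is continuous on $[0,1)\times\mathbb R^d$, is smooth for $0<t<1$, and satisfies

$$
\nabla f_t(y)=\frac{m_t}{n_t^2}\operatorname{Cov}\big(\psi(Y_1),Y_1\mid Y_t=y\big).
$$

Cauchy–Schwarz and (2) yield

$$
\sigma_t^2\|\nabla f_t(Y_t)\|^2\le\ell^2\dot\gamma_t\,\mathbb E\big[\|Y_1-\mathbb EY_1\|^2\mid Y_t\big]. \tag{5}
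$$

By the Markov property, $f_t(Y_t)$ is a bounded martingale. Its drift $(\partial_t+\mathcal L_t)f_t$ therefore vanishes, and Itô's formula gives

$$
\frac{d}{dt}\mathbb E e^{f_t(Y_t)}=\frac{\sigma_t^2}{2}\,\mathbb E\big[e^{f_t(Y_t)}\|\nabla f_t(Y_t)\|^2\big].
$$

This holds at every $t\in(0,1)$ because the right side is continuous. Indeed, under the coupling (2) its integrand is continuous in $t$, and it is locally uniformly integrable by (5). Dividing by $\mathbb Ee^{f_t(Y_t)}$ gives the formula for $U'$. The upper bound follows from (5) and $\nu_{t,\rho}\le e^{2\ell}\pi_t$.

Continuity at $0$ follows from bounded convergence under the same coupling. At $1$, since conditional expectation is the best $L^2$ predictor,

$$
\mathbb E|f_t(Y_t)-\psi(Y_1)|^2\le\mathbb E|\psi(Y_t/m_t)-\psi(Y_1)|^2\le\ell^2d/\gamma_t .
$$

Hence $|U(t)-U(1)|\le e^{2\ell}\ell\sqrt{d/\gamma_t}\to0$. ∎

**Lemma 3 (Growth along the Guided Process).** *For almost every $t\in(\varepsilon,1)$,*

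$$
\frac{d}{dt}F_t(\pi_t^g)=\frac{\sigma_t^2}{2}I(\pi_t^g\mid\pi_t)+\kappa\sigma_t^2I(\pi_t^g\mid\nu_t^g).
$$

*Proof.* Let $u_t:=\log(\pi_t^g/\pi_t)$. The law $\pi_t$ solves the continuity equation with velocity $v_t:=b_t-\frac12\sigma_t^2\nabla\log\pi_t$. By (3), $\pi_t^g$ solves it with velocity $v_t+g_t-\frac12\sigma_t^2\nabla u_t$. Integration by parts gives

$$
\frac{d}{dt}\mathrm{KL}(\pi_t^g\mid\pi_t)=\int u_t\,\partial_t\pi_t^g-\int e^{u_t}\partial_t\pi_t
=\mathbb E_{\pi_t^g}[g_t\cdot\nabla u_t]-\frac{\sigma_t^2}{2}I(\pi_t^g\mid\pi_t).
$$

For fixed $\rho$, (3) and $(\partial_t+\mathcal L_t)f_t^\rho=0$ give $\frac{d}{dt}\mathbb E_{\pi_t^g}f_t^\rho=\mathbb E_{\pi_t^g}[g_t\cdot\nabla f_t^\rho]$. Subtracting,

$$
\frac{d}{dt}F_t^\rho(\pi_t^g)=\frac{\sigma_t^2}{2}I(\pi_t^g\mid\pi_t)+\mathbb E_{\pi_t^g}\big[g_t\cdot\nabla(f_t^\rho-u_t)\big].
$$

At a time $t$ where $F_t(\pi_t^g)$ is differentiable, choose $\rho=K_t\pi_t^g$. Then $\nabla(f_t^\rho-u_t)=\nabla\log(\nu_t^g/\pi_t^g)$, and the contact rule applied to (4) proves the claim. ∎

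**Lemma 4 (Fisher Information Comparison via Square Roots).** *Let $t\in[\varepsilon,1)$ and assume the $L^2$ regularity condition. Then every positive smooth density $\mu$ satisfies*

$$
I(\pi_t^*\mid\pi_t)-I(\mu\mid\pi_t)\le2D_t\sqrt{\mathrm{KL}(\mu\mid\pi_t^*)} .
$$

*Proof.* The first term is finite by Lemmas 1 and 2, and we may assume that the second is too. Put $p:=\sqrt{\mu/\pi_t}$ and $q:=\sqrt{\pi_t^*/\pi_t}$, and take norms and inner products in $L^2(\pi_t)$. Since $\nabla q=qs_t/2$,

$$
Aq:=\frac{\operatorname{div}(\pi_t\nabla q)}{\pi_t}=\frac q2(\Psi_t-\Phi_t)+\frac q4\Phi_t=\frac q4(2\Psi_t-\Phi_t).
$$

Thus $\|Aq\|\le D_t/4$. Convexity of the squared norm, integration by parts and Cauchy–Schwarz give

$$
I(\pi_t^*\mid\pi_t)-I(\mu\mid\pi_t)=4\|\nabla q\|^2-4\|\nabla p\|^2\le8\langle\nabla q,\nabla(q-p)\rangle=8\langle Aq,p-q\rangle\le2D_t\|p-q\| .
$$

There is no boundary term: inserting a smooth cutoff $\chi(y/k)$ adds at most $k^{-1}\|\nabla\chi\|_\infty\|\nabla q\|\,\|p-q\|$, which tends to zero. Finally, $\log x\le x-1$ gives

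$$
\mathrm{KL}(\mu\mid\pi_t^*)=-2\,\mathbb E_\mu\log(q/p)\ge2-2\langle p,q\rangle=\|p-q\|^2 .\qquad∎
$$

## B Proof of Theorem 1

Let $\Delta_t:=F^*(t)-F_t(\pi_t^g)\ge0$, so that $\Delta_1=\eta\,(J_\eta(\pi_1^*)-J_\eta(\pi_1^g))$.

By Lemmas 1 and 2, $F^*=\min_\rho U^\rho$ is locally Lipschitz on $[\varepsilon,1)$ and continuous at $1$. The contact rule with $\rho=K_t\pi_t^*$ gives $(F^*)'(t)=\frac12\sigma_t^2I(\pi_t^*\mid\pi_t)$ almost everywhere. Combining this with Lemma 3, for almost every $t$ we obtain

$$
\begin{aligned}
\frac{d\Delta_t}{dt}
&=\frac{\sigma_t^2}{2}\Big(I(\pi_t^*\mid\pi_t)-I(\pi_t^g\mid\pi_t)\Big)-\kappa\sigma_t^2I(\pi_t^g\mid\nu_t^g)\\
&\le\sigma_t^2D_t\sqrt{\mathrm{KL}(\pi_t^g\mid\pi_t^*)}-2a_t\mathrm{KL}(\pi_t^g\mid\nu_t^g)&&\text{(Lemma 4 and the LSI)}\\
&\le\sigma_t^2D_t\sqrt{\Delta_t}-2a_t\Delta_t&&\text{(Lemma 1)}\\
&\le-a_t\Delta_t+a_t\frac{D_t^2}{4\kappa^2\alpha_t^2}&&\text{(AM–GM)}.
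\end{aligned}
$$

Since $\dot\Lambda_t=a_t\Lambda_t=w_\lambda(t)$, we have $\int_\varepsilon^1w_\lambda(t)\,dt=1-\Lambda_\varepsilon\le1$. Multiplying the inequality above by $\Lambda_t$ and integrating yields

$$
\Delta_1\le\Lambda_\varepsilon\Delta_\varepsilon+\frac1{4\kappa^2}\int_\varepsilon^1\frac{D_t^2}{\alpha_t^2}\,w_\lambda(t)\,dt .
$$

For the initial gap, note that $F_\varepsilon(\pi_\varepsilon)=\eta R[\pi_1]=U^{\pi_1}(0)$. Lemmas 1 and 2, together with $|f_t^{\pi_1}|\le\ell$, give

$$
\Delta_\varepsilon\le U^{\pi_1}(\varepsilon)-U^{\pi_1}(0)\le\min\{2\ell,\ B\gamma_\varepsilon\}.
$$

Substituting this bound and dividing by $\eta$ proves the theorem. ∎
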